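\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\Ctr}{{\bm\theta}}
\newcommand{\dev}{{\bm\Delta}}
\newcommand{\Cov}{{\bm\Sigma}}
\newcommand{\X}{{\bm X}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\z}{{\bm z}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\Expect}[1]{\mathbb{E}\left[\,#1\,\right]}
\newcommand{\Proba}[1]{\mathbb{P}\left[\,#1\,\right]}

\newtheorem{Proposition}{Proposition}

\title{A Short Proof of the Fixed Point Theorem for Clustering based on
the Wald Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Pastor, Dupraz and Socheleau that supports
the clustering algorithms CENTREx and DeCENTREx. According to this theorem,
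when the sample size and then the distances between Gaussian clusters tend to
infinity, a centroid is the only point of its neighborhood left fixed by a
certain M-estimation function. We prove the full statement in a few lines and
without auxiliary lemmas. After the law of large numbers, the remote clusters
are removed by bounded convergence, and uniqueness follows in every dimension
from the inequality $te^t>t$ for $t\neq0$. The same lines apply to clusters
with arbitrary positive definite covariance matrices and to a large class of
even kernels.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sensors that cluster their measurements without a fusion center pay for every
message they exchange. It is therefore costly for them to run K-means
repeatedly in search of the right number of clusters or of a good
initialization. An alternative is to move a point to a weighted average of the
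data around it, to iterate, and to take the resulting fixed points as
centroids. This is the principle of mean shift~\cite{fukunaga,comaniciu}, and
the same type of average appears in the robust clustering method of Wu and
Yang~\cite{wu}. Since the average runs over all the data, it can be computed
when the number of clusters is unknown.

Pastor, Dupraz and Socheleau~\cite{pds} built the algorithms CENTREx and
DeCENTREx on this principle, with the p-value of a Wald test as the weight.
Their main theorem~\cite[Proposition~1]{pds} identifies the centroids as the
asymptotic fixed points of the weighted average. Its proof combines the law of
large numbers with two lemmas, each of which occupies an appendix. The first
lemma controls the remote clusters. The second shows that a weighted Gaussian
mean vanishes only when the Gaussian is centered.

The same authors later considered compressed data with correlated
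noise~\cite[Proposition~1]{dps}. That proof again rests on two such lemmas, and
it adds a whitening step. More recently, Pastor, Dupraz, Hbilou and
Ansel~\cite{pdha} allowed each observation to have its own covariance matrix,
and introduced a notion of probabilistic convergence for this purpose. Their
theorem concerns a wider model and is neither used nor reproved here.

In this paper, we prove the theorem of~\cite{pds} without either lemma. Two
observations suffice. First, the score function is bounded and vanishes at
infinity. As long as it is not split into a signal part and a noise part, its
expectation over a remote cluster visibly tends to zero. Second, to show that
the limiting displacement is nonzero, it is enough to examine its component in
the direction of the centroid. The Gaussian likelihood ratio gives the sign of
this component in one line.

The ingredients are classical, and our contribution is the shorter argument
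they provide. The use of the law of large numbers is taken from~\cite{pds}.
The decay of the score is established in~\cite[Appendix~B]{pds} to bound an
influence function, but it is not invoked in the fixed point proof there. Our
sign inequality is an instance of the strict monotonicity of the mean in an
exponential family~\cite{barndorff}, and the scalar case
of~\cite[Lemma~3]{pds} uses the same factorization of the Gaussian density.
The role of symmetry and unimodality in identifying a location by M-estimation
was studied by Freedman and Diaconis~\cite{freedman}. None of these results is
assumed below.

Section~\ref{sec:model} sets the model, and Section~\ref{sec:theory} contains
the theorem and its complete proof. Section~\ref{sec:comparison} compares this
proof with those of~\cite{pds,dps} and records what else it gives.
Section~\ref{sec:conclusion} concludes.

\section{Signal model}\label{sec:model}

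We work with the model of~\cite{pds}. The centroids $\Ctr_1,\ldots,\Ctr_K$ are
distinct points of $\Rset^d$, and the measurement vectors of cluster $k$ are
\[
\Y_{k,n}=\Ctr_k+\X_{k,n},\qquad
\X_{k,1},\X_{k,2},\ldots\stackrel{\text{iid}}{\sim}\Ncal(0,\Id).
\]
A data set of size $N=N_1+\cdots+N_K$ consists of the first $N_k$ vectors of
each cluster $k$. We write $\|\cdot\|$ for the Euclidean norm and $\X$ for a
generic $\Ncal(0,\Id)$ vector.

\section{Theoretical framework}\label{sec:theory}

We first recall the kernel and the M-estimation function of~\cite{pds}. We
then state and prove the theorem.

\subsection{The Wald kernel and its score}

The generalized Marcum function satisfies $Q_{d/2}(0,t)=\Proba{\|\X\|>t}$. The
Wald p-value kernel is thus
\[
w(u)=Q_{d/2}\big(0,\sqrt{u/2}\big)=\Proba{2\|\X\|^2>u},\qquad u\geqslant0 .
\]
For $\z\in\Rset^d$, define the weight $W(\z)=w(\|\z\|^2)$ and the score
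$\Psi(\z)=W(\z)\,\z$. Then $0<W\leqslant1$ and $\Psi$ is odd. Markov's
inequality gives $W(\z)\leqslant 2d/\|\z\|^2$ for $\z\neq0$, and hence
$\|\Psi(\z)\|\leqslant\min(\|\z\|,2d/\|\z\|)$. Consequently:
\begin{equation}\label{eq:decay}
W\text{ and }\Psi\text{ are bounded and tend to }0\text{ as }\|\z\|\to\infty .
\end{equation}

\subsection{The M-estimation function}

The centroids are estimated by the fixed points of the weighted average
\begin{equation}\label{eq:h}
h_N(\Ctr)
=\frac{\sum_{k,n}W(\Y_{k,n}-\Ctr)\,\Y_{k,n}}{\sum_{k,n}W(\Y_{k,n}-\Ctr)}
=\Ctr+\frac{\frac1N\sum_{k,n}\Psi(\Y_{k,n}-\Ctr)}
           {\frac1N\sum_{k,n}W(\Y_{k,n}-\Ctr)},
\end{equation}
where the sums run over $1\leqslant k\leqslant K$ and
$1\leqslant n\leqslant N_k$.

\subsection{Fixed points analysis}

The next statement is~\cite[Proposition~1]{pds}, in which the neighborhood of
$\Ctr_i$ may be taken to be all of $\Rset^d$. As in~\cite{pds}, the inner limit
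is an almost sure limit, whose value is deterministic. In the outer limit,
$\Ctr$ and $\Ctr_i$ stay fixed while the other centroids move away in an
arbitrary manner.

\begin{Proposition}\label{prop:main}
Suppose that $N_k/N\to\alpha_k\in(0,1)$ for each $k$. Then, for every
$i\in\{1,\ldots,K\}$ and every $\Ctr\in\Rset^d$, the limit
\[
{\bm L}=\lim_{\forall k\neq i,\ \|\Ctr_k-\Ctr_i\|\to\infty}
\Big(\lim_{N\to\infty}\big(h_N(\Ctr)-\Ctr\big)\Big)
\]
exists, and ${\bm L}=0$ if and only if $\Ctr=\Ctr_i$.
\end{Proposition}

\begin{IEEEproof}
Put $\dev_k=\Ctr_k-\Ctr$. The strong law of large numbers, applied
in~\eqref{eq:h} to each cluster, gives
\begin{equation}\label{eq:lln}
\lim_{N\to\infty}\big(h_N(\Ctr)-\Ctr\big)
=\frac{\sum_k\alpha_k\,\Expect{\Psi(\dev_k+\X)}}
      {\sum_k\alpha_k\,\Expect{W(\dev_k+\X)}}\qquad\text{(a.s.)}.
\end{equation}
For $k\neq i$, we have $\|\dev_k\|\to\infty$ in the outer limit, so the terms
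of index $k$ tend to $0$ by~\eqref{eq:decay} and bounded convergence. Since
$W>0$, it follows that
\[
{\bm L}=\Expect{\Psi(\dev_i+\X)}\big/\,\Expect{W(\dev_i+\X)} .
\]

As $\Psi$ is odd, $\Expect{\Psi(\X)}=0$. Hence ${\bm L}=0$ if $\dev_i=0$.

If $\dev_i\neq0$, the Gaussian variable $S=\dev_i^\tr\X$ is almost surely
nonzero, so that $Se^S>S$ almost surely. The density of $\Ncal(\dev_i,\Id)$
with respect to $\Ncal(0,\Id)$ is
$\z\mapsto e^{\dev_i^\tr\z-\|\dev_i\|^2/2}$. Therefore
\begin{equation}\label{eq:sign}
e^{\|\dev_i\|^2/2}\,\dev_i^\tr\,\Expect{\Psi(\dev_i+\X)}
=\Expect{W(\X)Se^{S}}>\Expect{W(\X)S}
=\dev_i^\tr\,\Expect{\Psi(\X)}=0,
\end{equation}
and ${\bm L}\neq0$.
\end{IEEEproof}

Inequality~\eqref{eq:sign} has a geometric meaning: from any point
$\Ctr\neq\Ctr_i$, the limiting displacement makes an acute angle with the
direction of the centroid. The statement does not require the null set
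in~\eqref{eq:lln} to be the same for all positions of the centroids, but the
Appendix shows that it can be so chosen.

\section{Comparison and extension}\label{sec:comparison}

The proof of Proposition~\ref{prop:main} does not depend on this section, which
describes the steps that have been removed and what is gained by removing them.

\subsection{Remote clusters}

In~\cite[Lemma~2]{pds}, the expected score of a remote cluster is decomposed as
\[
\Expect{\Psi(\dev+\X)}=\Expect{W(\dev+\X)}\dev+\Expect{W(\dev+\X)\X}.
\]
This creates an indeterminate form $0\times\infty$, which is then written
coordinate by coordinate as a Lebesgue integral. Together with the expected
weight, three separate passages to the limit are required. With
\eqref{eq:decay}, the indeterminate form never arises and a constant serves as
the dominating function.

No dominating function is exhibited in~\cite{pds} for the indeterminate term.
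One exists for the Wald kernel, but some rate of decay has to be used. Indeed,
the kernel $w(u)=(1+u)^{-1/2}$ is positive, continuous, bounded and tends to
$0$. Take this kernel, $K=2$, $\Ctr=\Ctr_1$ and $\Ctr_2=\Ctr_1+t{\bm v}$ with
$\|{\bm v}\|=1$. As $t\to\infty$, we have $W(t{\bm v}+\X)\to0$ and
$\Psi(t{\bm v}+\X)\to{\bm v}$, both boundedly. The right-hand side
of~\eqref{eq:lln} thus tends to
$\alpha_2{\bm v}/(\alpha_1\Expect{W(\X)})\neq0$, although $\Ctr$ is a centroid.
The conditions listed on a general kernel in~\cite[Proposition~1]{dps} must
therefore be strengthened. Proposition~\ref{prop:general} below shows that it
is enough to ask that the score vanish at infinity.

\subsection{Uniqueness of the fixed point}

In~\cite[Lemma~3]{pds}, the case $d=1$ is settled by folding an integral onto
the half-line and using the continuity of the integrand. The general case is
reduced to it by integrating out $d-1$ coordinates. This reduction uses
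independent coordinates and a weight that is even in each of them. Accordingly,
the proof in~\cite{dps} whitens the data and takes the matrix in the kernel
proportional to the noise covariance. Inequality~\eqref{eq:sign} replaces all
these steps. Since it involves no coordinates, the restrictions disappear as
well.

\begin{Proposition}\label{prop:general}
Proposition~\ref{prop:main} remains true when the noise in cluster $k$ is
$\Ncal(0,\Cov_k)$ with $\Cov_k$ positive definite, and when
$W:\Rset^d\to[0,\infty)$ is any bounded Borel function, not almost everywhere
zero, such that $W(-\z)=W(\z)$ and $\|\z\|W(\z)\to0$ as $\|\z\|\to\infty$.
\end{Proposition}

\begin{IEEEproof}
The score is still odd and~\eqref{eq:decay} still holds. Repeat the previous
proof with $\X_k\sim\Ncal(0,\Cov_k)$ in place of $\X$ in the terms of index
$k$. Gaussian densities are positive, so $\Expect{W(\dev_i+\X_i)}>0$; in
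particular, $h_N(\Ctr)$ is almost surely defined for large $N$. If
$\dev_i\neq0$, put ${\bm u}=\Cov_i^{-1}\dev_i$ and $S={\bm u}^\tr\X_i$. Then
\eqref{eq:sign} becomes
\[
e^{{\bm u}^\tr\dev_i/2}\,{\bm u}^\tr\,\Expect{\Psi(\dev_i+\X_i)}
=\Expect{W(\X_i)Se^S}>\Expect{W(\X_i)S}=0 .
\]
The inequality is strict because $S\neq0$ almost surely and $W(\X_i)>0$ with
positive probability.
\end{IEEEproof}

This covers the weight $w(\z^\tr{\bm C}^{-1}\z)$ of~\cite{dps}, with the Wald
or the Gaussian kernel, for every positive definite matrix ${\bm C}$. It also
covers the weights $Q_{d/2}(\tau,\|\z\|)$ with $\tau\geqslant0$ that appear in
the appendices of~\cite{pds}, since Markov's inequality gives
$Q_{d/2}(\tau,t)\leqslant(d+\tau^2)/t^2$.

\section{Conclusion \& perspectives}\label{sec:conclusion}

We have derived the fixed point theorem of~\cite{pds} from the law of large
numbers, bounded convergence and one scalar inequality. The proof uses only
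that the weight is nonnegative, nontrivial, even and bounded, and that the
score vanishes at infinity. These properties are easy to check for the p-values
of other tests. Like the original theorem, our statements concern an iterated
limit at a given point. They do not give the distribution of the fixed points
for finite sample sizes and finite distances, for which the marking and fusion
steps of~\cite{pds} rely on an approximate model.

\appendix[A common null set]

Let $f$ be the Wald weight $W$ or its score $\Psi$. Being continuous and
vanishing at infinity, $f$ is uniformly continuous. Outside a single null set,
the strong law of large numbers gives
\[
\lim_{m\to\infty}\frac1m\sum_{n=1}^m f(\dev+\X_{k,n})=\Expect{f(\dev+\X)}
\]
for both choices of $f$, all $k$ and all $\dev\in\mathbb{Q}^d$. As functions of
$\dev$, the averages and the expectation all admit the modulus of continuity of
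$f$. The convergence therefore extends to every $\dev\in\Rset^d$. Thus, with
probability one, \eqref{eq:lln} holds simultaneously for all
$\Ctr,\Ctr_1,\ldots,\Ctr_K$, and both limits of Proposition~\ref{prop:main} can
be taken along one realization of the noise.

\end{document}
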